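# Integrability and the Order of Modular Adaptive Schemes for Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive compensator can be designed separately from a consensus controller if the uncancelled uncertainty has an energy bound independent of the network. The scheme of Imran, Chen, Zhu and Fu achieves this with one state per unknown parameter, provided a partial differential equation is solvable. For agents with several inputs it usually is not. We show that this obstacle is not particular to their design, and we quantify its cost.

We consider smooth time-invariant schemes that have a steady-state generator and use no bound on the $m$ unknown parameters. A global solution of a relaxed equation with $k$ extra terms yields a scheme of order $m+k+1$, and $k=q-1$ always works for $q$ inputs. Conversely, if the uncertainty includes an unknown bias and an unknown symmetric linear term, every scheme of order $m+k$ forces the relaxed equation to be locally solvable on an open dense set. For unknown affine dynamics in $\mathbb R^q$, $q\ge2$, the least order of a scheme with a smooth nondegenerate Lyapunov function is exactly $m+q$. Such a scheme needs an integrator beyond the $m$ estimates, however many filters it has. For structured linear agents, computing the least order is NP-hard.

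## I. Introduction

Cooperative controllers for multi-agent systems (MASs) are usually designed for ideal agents. Real vehicles are subject to unknown bias forces, damping and gyroscopic couplings. It is therefore desirable to give each agent an adaptive compensator that restores its ideal behavior, whatever network it joins.

For undirected graphs, adaptive laws can often be derived from a Lyapunov function of the network; see, e.g., [2]. For directed graphs, the design in [3] leaves a residual error, while the reference model approach in [4] achieves asymptotic consensus for several classes of agents.

A modular solution was proposed by Imran, Chen, Zhu and Fu [1], using steady-state generators and the immersion and invariance (I&I) method [5]. It was extended to nonlinear parameterizations in [6]. The scheme in [1] has one state for each of the $m$ unknown parameters. It bounds the energy of the uncancelled uncertainty independently of all signals from the network. However, it requires the columns of the regressor to be gradient fields. This is automatic for a single input and exceptional for $q\ge2$ inputs.

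This integrability condition is a well-known difficulty of I&I design, and there are several ways around it. Dynamic scaling [7] adds a filter for the measured vector and a scaling variable, which gives at least $m+q+1$ states. The regressor is filtered in [8], and auxiliary systems that track part of the state are used in [9]. The design in [10] has a filter without scaling, under persistent excitation and with a known compact parameter set. All these results are sufficient conditions. To our knowledge, it has not been determined whether the extra states are necessary, or whether a better nonlinear design could avoid them.

In this paper, we answer this question for smooth time-invariant schemes that have a steady-state generator and work for all parameter values. We introduce a relaxed integrability equation with $k$ extra terms and prove three results.

1. A global solution of the equation gives a scheme of order $m+k+1$. Hence $m+q$ states suffice for every smooth regressor (Theorem 3.1).
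2. Suppose the uncertainty includes a bias and a symmetric linear term. Then every scheme of order $m+k$ gives local solutions of the equation on an open dense set. In particular, order $m$ is possible if and only if the condition of [1] holds (Theorem 4.1). No Lyapunov function is assumed here.
3. For a class of linear agents that includes fully unknown affine dynamics with $q\ge2$, the remaining state is also necessary among schemes with a smooth nondegenerate Lyapunov function (Theorem 4.2).

The construction builds on the filters of [7], [9], [10] and the gain adaptation of [11]. The main contribution is the pair of converse theorems. They can be read as an internal model principle, in the spirit of [12], for modular adaptation.

## II. Preliminaries and Motivating Examples

Throughout, smooth means $C^\infty$, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Variables in subscripts denote partial derivatives. Second derivatives are written as bilinear maps, e.g., $\theta_{xx}[a,b]$.

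Consider a network with full state $\chi$ and nominal closed-loop dynamics $\dot\chi=\phi(\chi)$. The actuated part of agent $i$ obeys
$$\dot x_i=f_i+\Delta_i,\qquad \Delta_i=h_i(x_i)w_i+u_i .$$
Here $f_i$ is the corresponding part of $\phi(\chi)$ and is available to the agent, $w_i$ is an unknown constant, and $u_i$ is the compensating input. We call $\Delta_i$ the *residual*. The nominal behavior is described as in [1].

**Assumption 1.** There are a matrix $R$, a $C^1$ function $V$, class $\mathcal K_\infty$ functions $\underline\alpha,\bar\alpha,\alpha$, and a constant $\sigma>0$ such that
$$\underline\alpha(\|R\chi\|)\le V\le\bar\alpha(\|R\chi\|),\qquad V_\chi\phi\le-\alpha(\|R\chi\|),\qquad \|V_\chi\|^2\le\sigma\alpha(\|R\chi\|).$$

By Young's inequality, the uncertain network satisfies
$$\dot V\le-\tfrac12\alpha(\|R\chi\|)+\tfrac\sigma2\sum_i\|\Delta_i\|^2. \tag{1}$$
So each agent only needs to bound its own residual energy. We drop the index and study
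$$\dot x=f+\Delta,\qquad \Delta=h(x)w+u,\qquad x\in\mathbb R^q,\ w\in\mathbb R^m, \tag{2}$$
where $h$ is smooth and $f(t)$ is an arbitrary continuous signal. A *scheme of order $N$* is a smooth system
$$\dot\xi=F(\xi,x,f),\qquad u=G(\xi,x,f),\qquad \xi\in\mathbb R^N. \tag{3}$$
It need not have a certainty equivalence structure, and its gains may depend on $f$.

**Definition 2.1.** The scheme (3) is *modular* if it satisfies the following two conditions.

(M1) It has a steady-state generator, that is, a smooth map $\theta:\mathbb R^q\times\mathbb R^m\to\mathbb R^N$ such that, for all $x,w,f$,
$$F(\theta(x,w),x,f)=\theta_x(x,w)f,\qquad G(\theta(x,w),x,f)=-h(x)w. \tag{4}$$

(M2) For every $w\in\mathbb R^m$ and every initial state, $\int_0^t\|\Delta\|^2ds$ has a bound that is independent of $f$ and of $t$ in the interval of existence.

The scheme is *certified* if it satisfies (M1) and the following condition, which implies (M2).

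(M3) There is a smooth function $U(\xi,x,w)\ge0$ such that $\dot U\le-\|\Delta\|^2$ along (2)+(3) for all $\xi,x,w,f$. At $\xi=\theta(x,w)$, one has $U=0$ and $U_{\xi\xi}>0$.

Condition (M1) says that the manifold $\xi=\theta(x,w)$ is invariant and carries no residual. The scheme of [1], with unit gain, is certified and has order $m$. It requires a solution of
$$h^\top(x)=\beta_x(x), \tag{5}$$
and it reads $u=-h(x)(\xi+\beta(x))$, $\dot\xi=-\beta_xf$. Here $\theta=w-\beta$ and $U=\frac12\|\xi-\theta\|^2$.

**Example 2.1.** If $q=1$, then (5) is solved by integration. This covers the second-order agents in [1].

**Example 2.2.** Let $x\in\mathbb R^2$ be the velocity of a planar vehicle with
$$h(x)w=\begin{bmatrix}w_1\\w_2\end{bmatrix}+\begin{bmatrix}w_3&w_4\\w_4&w_5\end{bmatrix}x+w_6\begin{bmatrix}-x_2\\x_1\end{bmatrix}.$$
The three terms are a bias, a damping force and a gyroscopic force. The last is not a gradient, so (5) has no solution. We will show that no modular scheme with six states exists, and that the least order of a certified scheme is eight.

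## III. A Distributed Adaptive Scheme without Integrability

We replace (5) by the *relaxed equation with $k$ terms*
$$h^\top(x)=\beta_x(x)+\Gamma(x)\rho_x(x), \tag{6}$$
for smooth unknowns $\beta(x)\in\mathbb R^m$, $\rho(x)\in\mathbb R^k$ and $\Gamma(x)\in\mathbb R^{m\times k}$. It asks for integrability only along the level sets of $\rho$. For $k=0$ it is (5).

**Lemma 3.1.** *Equation (6) always has a global solution with $k=q-1$.*

*Proof:* Let $e_1,\dots,e_q$ be the standard basis. Take
$$\beta=\int_0^{x_1}h^\top(s,x_2,\dots,x_q)e_1\,ds,\qquad \rho=(x_2,\dots,x_q),$$
and let $\Gamma$ have the columns $h^\top e_i-\beta_{x_i}$, $i=2,\dots,q$. ∎

Given a solution of (6), write $\Gamma'[a]=\sum_ia_i\Gamma_{x_i}$ and $\ell(x)=\sum_i\|\Gamma_{x_i}\|^2$. The proposed scheme has the state $\xi=(\hat w,\hat\rho,r)\in\mathbb R^m\times\mathbb R^k\times\mathbb R$ and is given by
$$\begin{aligned}
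u&=-h(x)\mu, & \mu&=\hat w+\beta(x)+\Gamma(x)\eta,\\
\dot{\hat w}&=-\beta_xf-\Gamma'[f]\eta+\kappa\Gamma\eta,\qquad & \eta&=\rho(x)-\hat\rho,\\
\dot{\hat\rho}&=\rho_xf+\kappa\eta, & \kappa&=1+\|\rho_x\|^2+\ell(x)(r+\|\mu\|^2),\\
\dot r&=\ell(x)\|\eta\|^2 .
\end{aligned}\tag{7}$$

**Theorem 3.1 (Distributed Scheme).** *If (6) has a global solution with $k$ terms, then (7) is a certified scheme of order $m+k+1$, with*
$$U=2\left(\|\mu-w\|^2+\|\eta\|^2+(r-\|w\|^2)^2\right). \tag{8}$$
*In particular, every smooth regressor admits a certified scheme of order $m+q$.*

*Proof:* The map $\theta=(w-\beta(x),\,\rho(x),\,\|w\|^2)$ satisfies (4). For fixed $x$, the map $\xi\mapsto(\mu,\eta,r)$ is an affine bijection. So $U=0$ and $U_{\xi\xi}>0$ at $\xi=\theta$.

From (2), (6) and (7), one has
$$\Delta=h(x)(w-\mu),\qquad \dot\eta=\rho_x\Delta-\kappa\eta,\qquad \dot\mu=h^\top\Delta+\Gamma'[\Delta]\eta .$$
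It follows that
$$\begin{aligned}\tfrac14\dot U={}&-\|\Delta\|^2+\mu^\top\Gamma'[\Delta]\eta-w^\top\Gamma'[\Delta]\eta+\eta^\top\rho_x\Delta\\&-\left(1+\|\rho_x\|^2+\ell\|\mu\|^2+\ell\|w\|^2\right)\|\eta\|^2 .\end{aligned}$$
Note that $\|\Gamma'[\Delta]\eta\|\le\sqrt\ell\,\|\Delta\|\|\eta\|$. Applying $c\|\Delta\|\le\frac14\|\Delta\|^2+c^2$ to each of the three cross terms gives $\dot U\le-\|\Delta\|^2-4\|\eta\|^2$. The last statement follows from Lemma 3.1. ∎

**Remark 3.1.** The scheme uses only $x_i$ and $f_i$. Under Assumption 1, (1) shows that $V+\frac\sigma2\sum_iU_i$ has derivative at most $-\frac12\alpha(\|R\chi\|)$. This is the type of conclusion obtained in [1, Sec. III], now without condition (5). If a bound $\|w\|\le\bar w$ is known, $r$ can be replaced by the constant $\bar w^2$ and the last term of (8) dropped. The order is then $m+k$.

## IV. Lower Bounds on the Order

We now show that the additional states in (7) reflect a real obstruction.

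**Assumption 2.** The columns of $h$ are linearly independent as functions. Their span contains every vector field $b+Sx$ with $b\in\mathbb R^q$ and $S=S^\top$.

For $e\in\mathbb R^m$, let $J_e(x)$ be the Jacobian of $x\mapsto h(x)e$. A subspace $E\subset\mathbb R^q$ is *isotropic at $x$* if
$$a_1^\top J_e(x)a_2=a_2^\top J_e(x)a_1\qquad\text{for all } a_1,a_2\in E,\ e\in\mathbb R^m.$$
The next lemma says that the uncertainty can produce a pure rotation on any plane that is not isotropic. Its proof is in the appendix.

**Lemma 4.1.** *Under Assumption 2, let $a_1,a_2$ be orthonormal vectors whose span is not isotropic at $x_0$, and let $y_1,y_2\in\mathbb R^q$. Then there are $e\in\mathbb R^m$ and $\omega>0$ such that $h(x_0)e=0$, the matrix $J=J_e(x_0)$ is nonsingular, and*
$$Ja_1=y_1+\omega a_2,\qquad Ja_2=y_2-\omega a_1 .$$

The compensator state is constant along a level set of $\theta$. If the residual can rotate within such a level set, it spends energy while the compensator hardly moves. This is the idea behind the first converse theorem.

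**Theorem 4.1 (Necessity of Integrability).** *Under Assumption 2, suppose a modular scheme of order $N$ exists. Then $N\ge m$, and (6) with $k=N-m$ has a solution near every point of an open dense subset of $\mathbb R^q$. In particular, a modular scheme of order $m$ exists if and only if (5) has a global solution.*

*Proof:* **Step 1: the level sets of $\theta$.** Differentiating (4) in $w$ gives, along any smooth path with $\dot x=f$,
$$\tfrac{d}{dt}\theta_w=F_\xi\theta_w,\qquad G_\xi\theta_w=-h(x).$$
Thus, if $\theta_we$ vanishes at one $x$, it vanishes at all $x$. Then $he\equiv0$ and $e=0$. So $\theta_w$ is injective and $N\ge m$.

Let $O\subset\mathbb R^q$ be a nonempty open set. Choose a nonempty open set $\mathcal O\subset O\times\mathbb R^m$ on which $\theta$ has constant rank $m+k'$. Then $0\le k'\le N-m$. In $\mathcal O$, the level sets of $\theta$ form a foliation of dimension $q-k'$. Since $\theta_w$ is injective, the tangent space of the leaf at $(x,\mu)$ projects isomorphically onto a subspace $E(x,\mu)\subset\mathbb R^q$.

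We claim that $E(x,\mu)$ is isotropic at $x$ throughout $\mathcal O$. Suppose this fails at $(x_0,w_0)$ for orthonormal $a_1,a_2\in E(x_0,w_0)$. Choose coordinates adapted to the foliation. After a linear change of the leaf coordinates, the first two coordinate vector fields $(X_1,Y_1)$ and $(X_2,Y_2)$ satisfy $X_i(x_0,w_0)=a_i$. Put $X=[X_1\ X_2]$ and $Y=[Y_1\ Y_2]$, so that
$$\theta_xX+\theta_wY=0. \tag{9}$$
Apply Lemma 4.1 with $y_i=h(x_0)Y_i(x_0,w_0)$, and let the true parameter be $w=w_0+e$.

**Step 2: a family of exact solutions.** Since $J$ is nonsingular, the equation
$$h(x)(w-\mu)=X(x,\mu)\upsilon,\qquad \upsilon\in\mathbb R^2, \tag{10}$$
has a smooth solution $x=\psi(\mu,\upsilon)$ near $(w_0,0)$, with $\psi(w_0,0)=x_0$. For a small $C^1$ signal $\upsilon(t)$, solve
$$\dot\mu=Y(\psi(\mu,\upsilon),\mu)\,\upsilon, \tag{11}$$
and set $x=\psi(\mu,\upsilon)$, $\xi=\theta(x,\mu)$ and $f=\dot x-X\upsilon$. By (4) and (10), the residual is $\Delta=X\upsilon$. By (9),
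$$\dot\xi=\theta_x(f+X\upsilon)+\theta_wY\upsilon=\theta_xf=F(\xi,x,f).$$
Hence $(x,\xi)$ is an exact solution of (2)+(3) with a continuous input $f$.

**Step 3: unbounded energy.** Let $s(t)=\varepsilon(\cos\omega t,\sin\omega t)$ and $\upsilon=\dot s$. The period map of (11) is smooth in $(\mu,\varepsilon)$. Since $\upsilon$ has zero mean, it has the form
$$\mu\mapsto\mu+\varepsilon^2D(\mu,\varepsilon)$$
with $D$ smooth. We show that $D(w_0,0)=0$.

Let $(\bar x,\bar\mu)(t)$ be obtained from $(x_0,w_0)$ by adding $s(t)$ to the first two leaf coordinates. This curve is periodic and satisfies $\dot{\bar\mu}=Y(\bar x,\bar\mu)\upsilon$. By the choice of $w$,
$$h(\bar x)(w-\bar\mu)=\omega(s_1a_2-s_2a_1)+O(\varepsilon^2)=X(\bar x,\bar\mu)\upsilon+O(\varepsilon^2).$$
So $\psi(\bar\mu,\upsilon)=\bar x+O(\varepsilon^2)$, and $\bar\mu$ solves (11) up to an error $O(\varepsilon^3)$. Hence $D(\bar\mu(0),\varepsilon)=O(\varepsilon)$. Letting $\varepsilon\to0$ gives $D(w_0,0)=0$.

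Now start from $\mu=w_0$ and $\upsilon=0$, which corresponds to the fixed initial state $(x_0,\theta(x_0,w_0))$. During one time unit, join $\upsilon$ to the sinusoid in a $C^1$ manner with $\upsilon=O(\varepsilon)$. Let $\mu_n$ be the value of $\mu$ after $n$ further periods, and put $\zeta_n=\|\mu_n-w_0\|+\varepsilon$. As long as $\mu_n$ is near $w_0$,
$$\zeta_0\le c\varepsilon,\qquad \zeta_{n+1}\le(1+c\varepsilon^2)\zeta_n,$$
with $c$ independent of $\varepsilon$.

Fix any $\tau>0$. By induction, for small $\varepsilon$, one has $\zeta_n\le ce^{c\tau}\varepsilon$ for all $n\le\tau/\varepsilon^2$. During these periods $\|\Delta\|\ge\frac12\|\upsilon\|=\frac12\varepsilon\omega$. Each period thus contributes energy at least $\frac\pi2\omega\varepsilon^2$, and the total exceeds $\omega\tau$ for small $\varepsilon$. As $\tau$ is arbitrary, this contradicts (M2). The claim is proved.

**Step 4: solving (6).** Fix $(x_0,w_0)\in\mathcal O$. Consider the leaves through the points $(x_0+p,w_0)$, for small $p\in E(x_0,w_0)^\perp\cong\mathbb R^{k'}$. Locally, their union projects diffeomorphically onto a neighborhood of $x_0$. This gives coordinates $(s,\rho)$ near $x_0$ in which the slices $\rho=\text{const}$ are the projected leaves.

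By the claim, the vector-valued form $h^\top dx$ is closed on each slice. The Poincaré lemma with parameter $\rho$ gives a smooth $\beta$ such that $h^\top dx-d\beta$ vanishes on the slices. This difference therefore equals $\Gamma\,d\rho$, which is (6) with $k'$ terms. Zero terms can be added to reach $N-m$. Since $O$ was arbitrary, the first statement follows.

If $N=m$, every $J_e$ is symmetric on a dense set, and hence everywhere. So (5) is globally solvable. The converse is the scheme of [1]. ∎

**Remark 4.1.** Some hypothesis like Assumption 2 is needed. For $m=1$ and $h(x)=(x_1-x_2,\ x_1+x_2)^\top$, equation (5) is unsolvable. Yet the scheme $u=-h\mu$, $\mu=\xi+\frac12\|x\|^2$, $\dot\xi=-x^\top f$ is certified by $U=(\mu-w)^2$.

Next, consider linear agents
$$h(x)w=b+Ax,\qquad b\in\mathbb R^q,\quad A\in\mathcal A, \tag{12}$$
where $\mathcal A$ is a known subspace of $\mathbb R^{q\times q}$ that contains all symmetric matrices. Here $m=q+\dim\mathcal A$, and isotropy does not depend on $x$. Let $k(\mathcal A)$ be the least codimension of an isotropic subspace.

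Equation (6) is globally solvable with $k(\mathcal A)$ terms. To see this, take a linear $\rho$ whose kernel is a largest isotropic subspace, and integrate along its level sets. Fewer terms are impossible even locally, because $d(h^\top dx)=d\Gamma\wedge d\rho$ makes $\ker\rho_x$ isotropic. By Theorems 3.1 and 4.1, the least order $N^*$ of a modular scheme satisfies
$$m+k(\mathcal A)\le N^*\le m+k(\mathcal A)+1. \tag{13}$$
The second converse theorem settles the remaining state for certified schemes.

**Theorem 4.2 (Exact Order).** *Consider (12). Suppose that $\mathcal A$ contains a nonsingular skew-symmetric matrix, or that $\mathcal A=\mathbb R^{q\times q}$ with $q\ge2$. Then every certified scheme satisfies*

*(i) $\dim\ker F_\xi(\theta(x,w),x,0)\ge m+1$ for all $(x,w)$;*

*(ii) $N\ge m+k(\mathcal A)+1$.*

*Hence the least order of a certified scheme is $m+k(\mathcal A)+1$. For $\mathcal A=\mathbb R^{q\times q}$ it is $m+q$.*

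*Proof:* Choose $(x_0,w_0)$ at which the rank of $F_\xi(\theta(x,w),x,0)$ is maximal, and hence locally constant. It suffices to prove (i) there. At this point, with $f=0$, put
$$M=F_\xi,\qquad B=\theta_x,\qquad C=G_\xi,\qquad \Theta=\theta_w,\qquad \bar M=M-BC .$$
By (4), $M\Theta=0$, and $C\Theta=-h(x_0)$ has rank $q$. The matrix $\Theta$ is injective, as shown above. So $\dim\ker M=m+j$ for some $j\ge0$.

**Step 1: a quadratic inequality.** Use the coordinates $z=\xi-\theta(x,w_0)$ and $\delta=x-x_0$, and regard $U$ as a function of $(z,x,w)$. Let
$$\Phi(z,x,f)=F(\theta(x,w_0)+z,x,f)-\theta_x(x,w_0)f,$$
which vanishes at $z=0$. Condition (M3) reads
$$\dot U=U_z\left(\Phi-\theta_x(x,w_0)\Delta\right)+U_x(f+\Delta)\le-\|\Delta\|^2. \tag{14}$$
At $z=0$, $\Delta$ is independent of $f$ and the left side is affine in $f$. Therefore $U_x(0,x,w)\equiv0$.

Parameterize $w$ by $h(x)(w-w_0)=b+J\delta$, with $b\in\mathbb R^q$ and $J\in\mathcal A$. For $b=0$, define the row vector $\nu(J)=U_z(0,x_0,w)$. It is continuous in $J$, and $\nu(0)=0$. Equality holds in (14) at $(z,\delta,f,b)=0$, so the first derivatives of $\dot U$ vanish there. The derivatives in $b$ and $z$ give
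$$\nu(J)\in\mathcal N:=\{\nu:\ \nu B=0,\ \nu M=0\}.$$

Now set $b=0$ and take the second-order part of (14) in $(z,\delta,f)$. The only terms containing $f$ are $\nu\Phi_{fz}[f,z]+U_{xz}[f,z]$, with $\nu=\nu(J)$. They are linear in $f$ and must therefore cancel:
$$U_{xz}=-\nu\Phi_{fz}. \tag{15}$$
With the abbreviations
$$\Delta=J\delta+Cz,\qquad \dot z=Mz-B\Delta, \tag{16}$$
the remaining terms give, for all $z$ and $\delta$,
$$U_{zz}[z,\dot z]+\nu(J)\,\mathcal R\le-\|\Delta\|^2, \tag{17}$$
$$\mathcal R=\tfrac12\Phi_{zz}[z,z]+\Phi_{xz}[\delta,z]-\theta_{xx}[\delta,\Delta]-\Phi_{fz}[\delta,\dot z]-\Phi_{fz}[\Delta,z].$$
The bilinear maps in $\mathcal R$ do not depend on $J$. Along a periodic solution of (16), the first term of (17) has zero mean. Hence
$$\nu(J)\operatorname{mean}\mathcal R\le-\operatorname{mean}\|\Delta\|^2. \tag{18}$$

**Step 2: the space $\mathcal N$.** Let $H>0$ be the matrix $U_{zz}$ for $J=0$. Then (17) gives $z^\top H\bar Mz\le-\|Cz\|^2$. It follows that
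$$\ker\bar M=\mathcal K_1:=\ker M\cap\ker C,\qquad \dim\mathcal K_1=m+j-q .$$
The semidefinite form $z^\top H\bar Mz$ vanishes on $\mathcal K_1$, so $z^\top H\bar M=0$ for $z\in\mathcal K_1$. These row vectors fill the left kernel of $\bar M$. That kernel contains $\mathcal N$, and $\dim\mathcal N\ge m+j-q$. Therefore
$$\mathcal N=\{z^\top H:\ z\in\mathcal K_1\},\qquad \dim\mathcal N=\dim\mathcal A+j. \tag{19}$$

**Step 3: proof of (i).** For $\nu\in\mathcal N$, define the $q\times q$ matrix $T_\nu$ by
$$y^\top T_\nu\delta=\nu\left(\theta_{xx}[\delta,y]-\Phi_{fz}[\delta,By]\right).$$
Write $T(J)=T_{\nu(J)}$, and let $P(J)$ be its orthogonal projection onto $\mathcal A$. Setting $z=0$ in (17), and then taking the trace, gives
$$\delta^\top J^\top T(J)\delta\ge\|J\delta\|^2,\qquad \langle P(J),J\rangle\ge\|J\|^2. \tag{20}$$
Consider the linear map from $\mathcal N$ to $\mathcal A$ that sends $\nu$ to the projection of $T_\nu$. By (20), no nonzero $J\in\mathcal A$ is orthogonal to its range, so it is onto. Suppose $j=0$. Then it is bijective by (19), and
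$$\|\nu(J)\|\le c\|P(J)\|. \tag{21}$$
Here and below, $c$ denotes constants independent of $J$ and $s$.

We show that a large $J$ forces $T(J)$ to be almost symmetric. Let $s$ be large. Let $W$ be a subspace such that each $y\in W$ equals $J\delta$ for some $\delta$ with $\|\delta\|\le c\|y\|/s$. For unit vectors $a_1,a_2\in W$, put
$$y=a_1\cos\omega t+a_2\sin\omega t,\qquad \omega=\sqrt s .$$
Choose a sinusoid $\delta=O(1/\omega)$ with $J\delta=\dot y$. Then (16) becomes $\dot z=\bar Mz-B\dot y$. Its sinusoidal solution satisfies $z=-By+O(1/\omega)$ and $\Delta=\dot y+O(1)$. Hence $\mathcal R=\Phi_{fz}[\dot y,By]+O(1)$.

Since $\theta_{xx}[\dot y,y]$ has zero mean, (18) gives
$$-\tfrac\omega2\,a_1^\top\left(T(J)-T(J)^\top\right)a_2\le c\|\nu(J)\| .$$
Exchanging $a_1$ and $a_2$, and using (21), we obtain
$$\left|a_1^\top\left(T(J)-T(J)^\top\right)a_2\right|\le c\,s^{-1/2}\|P(J)\|. \tag{22}$$

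Suppose $\mathcal A$ contains a nonsingular skew-symmetric $\Omega$, with $\|\Omega\|=1$. Let $\mathcal D$ be the closed ball of radius $\epsilon$ in $\mathcal A\cap\Omega^\perp$, with $\epsilon$ so small that $\Omega+Z$ is nonsingular for all $Z\in\mathcal D$. Take $J=s(\Omega+Z)$ and $W=\mathbb R^q$. Write $P(J)=p\,\Omega+P'$ with $P'\perp\Omega$.

By (20), $P(J)\ne0$. By (22), for large $s$, one has $P'\ne0$ and $|p|<\epsilon\|P'\|$ on all of $\mathcal D$. By Brouwer's theorem, the continuous map $Z\mapsto-\epsilon P'/\|P'\|$ has a fixed point in $\mathcal D$. At that point,
$$\langle P(J),J\rangle=s\left(p-\epsilon\|P'\|\right)<0,$$
which contradicts (20).

The only remaining case is $\mathcal A=\mathbb R^{q\times q}$ with $q$ odd. The appendix derives a contradiction from (20) and (22) in that case. Thus $j\ge1$, which is (i).

**Step 4: proof of (ii).** Let $\nu\in\mathcal N$ and $z\in\ker M$. As the rank of $F_\xi(\theta(x,w),x,0)$ is locally constant, $z$ extends to a smooth family of its null vectors. Differentiating in $x$ and $w$, and multiplying by $\nu$, gives
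$$\nu\Phi_{xz}[\delta,z]=0,\qquad \nu\Phi_{zz}[\Theta e,z]=0\qquad\text{for all }\delta,e. \tag{23}$$
So the quadratic form $Q_\nu(z)=\nu\Phi_{zz}[z,z]$ on $\ker M$ is unchanged when an element of $\operatorname{im}\Theta$ is added to $z$. Note that $\ker M=\mathcal K_1+\operatorname{im}\Theta$. Taking $z\in\mathcal K_1$ and $\delta=0$ in (17) now shows that $Q_{\nu(J)}\le0$ on $\ker M$ for every $J$.

Let $\mathcal K_0\supset\operatorname{im}\Theta$ be the common null space of these semidefinite forms. It is the null space of a single semidefinite form $Q_{\bar\nu}$, where $\bar\nu$ is a finite sum of vectors $\nu(J)$. We claim that $\dim\mathcal K_0\ge m+1$.

To see this, evaluate the exact inequality (14) at $w=w_0$, $x=x_0$, $f=0$ and the point $tz$, where $z\in\mathcal K_1$. There,
$$U_z=tz^\top H+O(t^2),\qquad \Phi=\tfrac12t^2\Phi_{zz}[z,z]+O(t^3),\qquad \Delta=O(t^2).$$
Also, $U_x=O(t^2)$ by (15), and $z^\top HB=0$ by (19). So $\dot U=\frac12t^3Q_{z^\top H}(z)+O(t^4)$. Since $t$ can have either sign,
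$$Q_{z^\top H}(z)=0\qquad\text{for all } z\in\mathcal K_1. \tag{24}$$
By (19), $\bar\nu=\bar z^\top H$ for some $\bar z\in\mathcal K_1$. There are two cases.

- If $\bar z\notin\operatorname{im}\Theta$, then (24) and semidefiniteness give $\bar z\in\mathcal K_0$. The claim follows.
- If $\bar z\in\operatorname{im}\Theta$, apply (24) to $z+\bar z$ and use (23). This gives $Q_{\bar\nu}(z)=0$ for all $z\in\mathcal K_1$. Then $\mathcal K_0=\ker M$, and the claim follows from (i).

The subspace $E=\{a:Ba\in\mathcal K_0\}$ therefore has codimension at most $N-m-1$. It remains to show that $E$ is isotropic.

If it is not, apply Lemma 4.1 to suitable $a_1,a_2\in E$, with $y_i=CBa_i$. For the resulting $J$ and $\omega$, the functions
$$\delta=a_1\cos\omega t+a_2\sin\omega t,\qquad z=-B\delta$$
solve (16) with $\Delta=\dot\delta\neq0$. The first two terms of $\nu(J)\mathcal R$ vanish, because $z\in\mathcal K_0$ and by (23). The other three terms of $\mathcal R$ add up to
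$$-\tfrac{d}{dt}\left(\tfrac12\theta_{xx}[\delta,\delta]+\Phi_{fz}[\delta,z]\right).$$
So the left side of (18) is zero and the right side is negative, a contradiction.

Hence $k(\mathcal A)\le N-m-1$, which is (ii). Theorem 3.1 attains this bound. For $\mathcal A=\mathbb R^{q\times q}$ no plane is isotropic, so $k(\mathcal A)=q-1$. ∎

**Remark 4.2.** Part (i) holds at every order. It excludes every certified scheme whose linearization at rest consists of $m$ integrators and any number of stable filters. In (7), the required extra integrator is the gain $r$.

The order also has a combinatorial meaning. Let $\mathcal G$ be an undirected graph on the $q$ input channels. Let $\mathcal A_{\mathcal G}$ consist of the matrices with $A_{ij}=A_{ji}$ whenever $\{i,j\}$ is not an edge. The edges thus mark the couplings that may be nonreciprocal.

**Corollary 4.1.** *The number $k(\mathcal A_{\mathcal G})$ is the vertex cover number of $\mathcal G$. Computing the least order of a modular scheme, or of a certified scheme, for (12) is NP-hard.*

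*Proof:* The first statement is the relation between isotropic spaces and independent sets in [13]; we recall the argument. A subspace $E$ is isotropic if and only if $dx_i\wedge dx_j$ vanishes on it for every edge $\{i,j\}$. The coordinate subspace of an independent set has this property. Conversely, choose coordinates that restrict to a basis of the dual of an isotropic $E$. No two of them can be adjacent.

Let $\tau$ be the vertex cover number of a given graph, and apply (13) to two disjoint copies of it. The bounds in (13) also hold for certified schemes. In both cases, the least order minus $m$ is $2\tau$ or $2\tau+1$. This determines $\tau$, whose computation is NP-hard [14]. ∎

**Remark 4.3.** The lower bounds apply to the schemes of Definition 2.1. They do not cover time-varying schemes, or schemes without a steady-state generator, such as those that store filtered regressors or a covariance matrix. Nor do they cover designs for a known bounded parameter set, or weaker objectives such as consensus in one given network.

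## V. Network of Second-Order Uncertain Dynamics

Consider $n$ agents moving in $\mathbb R^q$,
$$\dot p_i=v_i,\qquad \dot v_i=\alpha_1p_i+\alpha_2v_i+h_i(v_i)w_i+\tau_i, \tag{25}$$
with inputs $\tau_i$, known scalars $\alpha_1,\alpha_2$, and unknown $w_i\in\mathbb R^{m_i}$. The communication graph is directed, with weights $a_{ij}\ge0$. The nominal protocol is
$$\tau_i^0=-\sum_ja_{ij}\left(\gamma_1(p_i-p_j)+\gamma_2(v_i-v_j)\right).$$

We use the following result of [1, Sec. IV], applied to each of the $q$ components. If the graph has a directed spanning tree, there are gains $\gamma_1,\gamma_2>0$ and a matrix $R$, whose kernel is the consensus subspace, such that the nominal network satisfies $R\dot\chi=\bar AR\chi$ with $\bar A$ Hurwitz.

**Theorem 5.1.** *Suppose the graph has a directed spanning tree and each $h_i$ is smooth. Choose $\gamma_1,\gamma_2$ as above. Let $\tau_i=\tau_i^0+u_i$, where $u_i$ is generated by (7) with*
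$$x=v_i,\qquad f=\alpha_1p_i+\alpha_2v_i+\tau_i^0,$$
*and with a global solution of (6), such as that of Lemma 3.1. Then, for all parameters and initial states, the solution exists on $[0,\infty)$, the signals $\mu_i,\eta_i,r_i$ are bounded, and $p_i-p_j\to0$, $v_i-v_j\to0$ for all $i,j$.*

*Proof:* By Theorem 3.1, on the maximal interval of existence, $(\mu_i,\eta_i,r_i)$ is bounded and $\Delta_i$ is square integrable. The state $\chi$ obeys a linear system driven by the residuals, so it is bounded on bounded time intervals. The states $\hat w_i$ and $\hat\rho_i$ are smooth functions of $(v_i,\mu_i,\eta_i)$. Hence there is no finite escape time. Finally, $R\chi$ is the state of a Hurwitz linear system with a square integrable input, so it tends to zero. ∎

**Example 5.1.** For the planar vehicles of Example 2.2, equation (6) is solved by
$$\beta=\left(x_1,\ x_2,\ \tfrac12x_1^2,\ x_1x_2,\ \tfrac12x_2^2,\ -x_1x_2\right)^\top,\qquad \rho=x_2,\qquad \Gamma=(0,0,0,0,0,2x_1)^\top .$$
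Then $\kappa=2+4(r+\|\mu\|^2)$ and $\dot r=4\eta^2$. Each agent has eight compensator states, and by Theorem 4.2 no certified scheme has fewer. If the gyroscopic coefficient $w_6$ were known, five states would suffice. This one parameter therefore costs three states: an estimate, a filter and a gain.

## VI. Conclusion

We have related the order of modular adaptive schemes to a relaxed integrability equation. A global solution with $k$ terms gives a scheme of order $m+k+1$. When the uncertainty includes a bias and a symmetric linear term, a scheme of order $m+k$ gives local solutions on an open dense set. For the linear agents of Theorem 4.2, the least order of a certified scheme is exactly $m+k(\mathcal A)+1$.

Two questions remain open. One is whether the gain state is necessary for every nonintegrable regressor satisfying Assumption 2. The other is how the difference between local and global solvability of (6) affects the order for nonlinear regressors.

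## VII. Appendix

*Proof of Lemma 4.1:* Put $b_1=y_1+\omega a_2$ and $b_2=y_2-\omega a_1$. Choose $\omega>0$ so large that the $2\times2$ matrix $[a_i^\top b_j]$ is nonsingular. As the plane is not isotropic, some field in the span of the columns of $h$ has a Jacobian $J_1$ at $x_0$ with
$$a_2^\top J_1a_1-a_1^\top J_1a_2=a_2^\top b_1-a_1^\top b_2 .$$
Then $a_2^\top(b_1-J_1a_1)=a_1^\top(b_2-J_1a_2)$. So there is a symmetric $S$ with $Sa_i=b_i-J_1a_i$ for $i=1,2$.

Let $\Pi$ be the orthogonal projector onto $\{a_1,a_2\}^\perp$, and put $J=J_1+S+t\Pi$. Then $Ja_i=b_i$. Moreover, $\det J$ is a polynomial in $t$ with leading coefficient $\det[a_i^\top b_j]\neq0$. So $J$ is nonsingular for some $t$. By Assumption 2, $J$ is the Jacobian at $x_0$ of a field in the span. Subtracting a constant field makes that field vanish at $x_0$. ∎

*The odd case in Step 3 of Theorem 4.2:* Let $\mathcal A=\mathbb R^{q\times q}$ with $q=2n+1\ge3$, so that $P=T$. We use the Thom isomorphism, the product formula for Euler classes, and the spectral sequence of a fiber bundle; see [15].

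Let $\mathcal Z$ be the manifold of pairs $(e,\Omega)$, where $e\in S^{2n}$ and $\Omega$ is a positively oriented orthogonal complex structure on $W=e^\perp$, extended by $\Omega e=0$. It is a compact bundle over $S^{2n}$ with fiber $SO(2n)/U(n)$. Base and fiber have cohomology only in even degrees. So the spectral sequence degenerates, and $H^*(S^{2n})\to H^*(\mathcal Z)$ is injective. The bundle $W$ over $\mathcal Z$ is the pullback of the tangent bundle of $S^{2n}$. Its Euler class is therefore nonzero.

Let $\mathcal S$ be the oriented bundle of symmetric operators on $W$, extended by zero on $e$. Let $\mathcal D$ be its disc bundle of radius $\frac12$. For $(e,\Omega,Z)\in\mathcal D$, take $J=s(\Omega+Z)$ and $T=T(J)$. The restriction of $J$ to $W$ has an inverse of operator norm at most $2/s$, so (22) holds on $W$.

We first show that $Te=0$. The nonnegative form $\delta^\top J^\top T\delta$ vanishes at $e$. So $J^\top Te=0$, and $Te$ is parallel to $e$. Applying (20) to $J+\tau ee^\top$ with $\delta=e$, and letting $\tau\to0$ from both sides, gives $e^\top Te=0$.

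Consequently,
$$T=T_s+T_a+e\,y^\top,$$
where $T_s$ and $T_a$ are symmetric and skew-symmetric operators on $W$, and $y\in W$. Thus $\varsigma=(T_s,y)$ is a continuous section of the pullback of $\mathcal S\oplus W$ to $\mathcal D$. By (20) and (22), $T\neq0$ and $\|T_a\|\le cs^{-1/2}\|T\|$. So $\varsigma$ has no zero when $s$ is large.

On the boundary $\partial\mathcal D$, the section $\varsigma$ is never a negative multiple of $(Z,0)$. Otherwise,
$$s^{-1}\langle T,J\rangle=\langle T_a,\Omega\rangle-\tfrac12\|\varsigma\|<0$$
for large $s$, contrary to (20). Hence, on $\partial\mathcal D$, the straight-line homotopy from $\varsigma$ to $(Z,0)$ has no zero. So $(Z,0)$ extends from $\partial\mathcal D$ to a nowhere vanishing section on $\mathcal D$, and its relative Euler class in $H^*(\mathcal D,\partial\mathcal D)$ is zero.

On the other hand, this class is the product of the Thom class of $\mathcal S$ and the Euler class of $W$. It is nonzero by the Thom isomorphism. This is the required contradiction. ∎
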